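# Attainable Temperatures in Planar Convection-Cooling and a Finite Element Error Estimate Uniform in the Péclet Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary convection–diffusion equation on a bounded convex planar domain, with a fixed square-integrable heat source and an incompressible velocity as the control. We determine the closure of the set of all temperatures that the control can produce. A function in $H_0^1$ belongs to it if and only if it is continuous and satisfies one heat-flux inequality for each connected region between two isotherms. Every such temperature is reached to accuracy $\varepsilon$ in $L^2$ by a smooth flow whose size is polynomial in $1/\varepsilon$. We then add algebraic upwinding to a divergence-free $P_1^c\oplus RT_0$ discretization on shape-regular Delaunay meshes of a convex polygon. For Lipschitz objectives, the globally optimal values converge at a small algebraic rate that is uniform in the regularization parameter $\gamma\ge0$. No second-order condition and no bound on the mesh Péclet number are assumed. Two counterexamples show that uniform convergence can fail without upwinding and that the polynomial bound fails in three dimensions.

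**Key words.** bilinear optimal control, convection-cooling, attainable set, quasiconformal mappings, divergence-free finite elements, uniform error estimates

**MSC codes.** 49M25, 65N30, 65N15, 93B03, 35B27

## 1. Introduction

A control problem for a partial differential equation raises two basic questions: which states can the control produce, and does a discretization produce the same ones? For an additive control in a linear equation, both questions concern an affine map. They are harder when the control is the velocity of a fluid. The state then depends nonlinearly on the control, and the most effective controls are large.

We consider the problem

$$
\begin{aligned}
&m(\gamma):=\inf\Big\{J(T)+\frac\gamma2\|\nabla \boldsymbol v\|_0^2:\ \boldsymbol v\in[H_0^1(\Omega)]^2,\ \nabla\cdot \boldsymbol v=0\Big\},\\
&\text{where}\quad-\kappa\Delta T+\boldsymbol v\cdot\nabla T=f\ \text{ in }\Omega,\qquad T=0\ \text{ on }\partial\Omega .
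\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is bounded and convex, $\kappa>0$, $\gamma\ge0$, and $f\in L^2(\Omega)$. The objective $J$ is Lipschitz on bounded subsets of $L^2(\Omega)$. Examples are the temperature variance, the distance to a desired temperature, and the mean temperature of a subregion.

For the variance, He, Hu, and Mu [12] proved existence of optimal controls and derived optimality conditions. Glowinski, Song, Yuan, and Yue [11] treated time-dependent velocity control. Wang and Zhou [22] discretized the stationary variance problem with the divergence-free element of Li and Rui [16]. They proved first-order convergence near a local minimizer satisfying a second-order sufficient condition. Their constants and mesh threshold depend on the parameters and on that minimizer, and they leave the convection-dominated case for future work.

For strong flows, much of the literature concerns the best value of one particular quantity; see Marcotte, Doering, Thiffeault, and Young [17], Tobasco [21], and Blöss Braga and Fantuzzi [5]. Closest to our question is the work of Iyer, Novikov, Ryzhik, and Zlatoš [13] on maximizing $\|T\|_{L^\infty}$ for $f=1$. They use the heat balance across isotherms and the large-amplitude limit of a fixed planar flow, for which see also [4]. Briane [6] studied sequences of unbounded drifts, obtaining compactness results in two dimensions and nonlocal effects in three. We are not aware of an earlier description of all attainable temperatures, or of an error estimate for (1.1) that is uniform in $\gamma$.

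There are three obstacles. First, the velocities satisfy no bound as $\gamma\to0$. Second, the available uniform modulus of continuity of the temperatures is only logarithmic. Isotherms may crowd together on very small scales, and smoothing the temperature may change how they are connected. Third, at large mesh Péclet numbers a discrete state need not approximate the exact state of the same velocity, and an optimizer can exploit the difference.

Our results are as follows.

1. **The attainable set.** Theorem 2.7 identifies the closure of the set of temperatures with an explicit set $\mathcal A$. The inequalities defining $\mathcal A$ express that a flow can only add to the transport of heat from the hot side of a closed isotherm to the cold side.

2. **Polynomial control cost.** The same theorem shows that every element of $\mathcal A$ is approximated within $C\kappa^{-1}\|f\|_0(1+P/\kappa)^{-\theta_0}$ using $\|\nabla\boldsymbol v\|_0\le P$. The main step is a quasiconformal deformation, close to the identity, that separates crowded isotherms without increasing the conductance between them.

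3. **A uniform error estimate.** For an upwind version of the scheme of [22] on Delaunay meshes, the discrete and exact sets of temperatures are within $C\kappa^{-1}\|f\|_0h^\theta$ of each other for every control budget (Theorem 3.3). The optimal values therefore converge uniformly in $\gamma\ge0$ (Corollary 3.4).

4. **Two counterexamples.** On criss-cross meshes, the unstabilized scheme attains negative temperatures of order one from a positive source (Proposition 4.1). In three dimensions, the control cost can be exponential in $1/\varepsilon$ (Proposition 4.2).

The exponents $\theta_0$ and $\theta$ are absolute constants. Our proofs give very small values, which we have not tried to optimize. The errors are measured relative to the conductive temperature scale $\kappa^{-1}\|f\|_0$. The exact flow that reproduces a discrete temperature need not be close to the discrete velocity.

Section 2 treats the continuous problem and Section 3 its discretization. Section 4 contains the counterexamples.

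## 2. The continuous optimal control problem

We write $\|\cdot\|_0$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and set $\|w\|_1:=\|\nabla w\|_0$. Functions on $\Omega$ are extended by zero. The disc with centre $x$ and radius $\rho$ is $D(x,\rho)$. In this section, constants $C$ depend only on $\Omega$. Let

$$
\boldsymbol Z:=\{\boldsymbol v\in[H_0^1(\Omega)]^2:\nabla\cdot \boldsymbol v=0\},\qquad c(\boldsymbol v;\eta,\phi):=\int_\Omega(\boldsymbol v\cdot\nabla\eta)\phi\,dx,
$$

and let $\boldsymbol Z_c$ consist of the smooth, compactly supported fields in $\boldsymbol Z$. For $\boldsymbol v\in\boldsymbol Z$, the state $T=S(\boldsymbol v)\in H^1_0(\Omega)$ solves

$$
\kappa(\nabla T,\nabla\phi)+c(\boldsymbol v;T,\phi)=(f,\phi)\qquad\forall\phi\in H_0^1(\Omega).
$$

The temperatures available with budget $P\in[0,\infty]$ form the set

$$
\mathcal R(P):=\{S(\boldsymbol v):\boldsymbol v\in\boldsymbol Z,\ \|\boldsymbol v\|_1\le P\}.
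$$

For $f\neq0$, the substitution $(T,\boldsymbol v,f)\mapsto(\kappa T/\|f\|_0,\boldsymbol v/\kappa,f/\|f\|_0)$ removes the parameters. *In the lemmas, propositions, and proofs of Sections 2 and 3, we therefore assume $\kappa=1$ and $\|f\|_0\le1$.*

Let $C_\Omega$ be the Poincaré constant. Skew-symmetry of $c$, elliptic regularity on convex domains, and the bound $\|\boldsymbol v\cdot\nabla T\|_0\le C\|\boldsymbol v\|_1\|T\|_1^{1/2}\|T\|_{H^2}^{1/2}$ give

$$
\|S(\boldsymbol v)\|_1\le C_\Omega,\qquad \|S(\boldsymbol v)\|_{H^2(\Omega)}\le C(1+\|\boldsymbol v\|_1)^2. \tag{2.1}
$$

Every $\boldsymbol v\in\boldsymbol Z$ has the form $\nabla^\perp\psi:=(-\partial_2\psi,\partial_1\psi)$ with $\psi\in W^{1,4}_0(\Omega)$. For any such $\psi$, integration by parts yields

$$
c(\nabla^\perp\psi;\eta,\phi)=\int_\Omega\psi\det(\nabla\eta,\nabla\phi)\,dx\qquad\forall\eta,\phi\in H^1_0(\Omega). \tag{2.2}
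$$

### 2.1. Isotherm inequalities

Let $T\in H_0^1(\Omega)\cap C(\overline\Omega)$. A *band* of $T$ with levels $s<t$, where $0\notin(s,t)$, is a connected component $\omega$ of $\{s<T<t\}$. Its *height* is $t-s$. The unbounded component $O$ of $\mathbb R^2\setminus\omega$ is its *exterior*, and the other components are its *holes*. Note that $O\supset\mathbb R^2\setminus\Omega$.

Each component of $\mathbb R^2\setminus\omega$ has connected complement, and its boundary is a connected subset of $\partial\omega$ [18]. Hence $T$ is constant on that boundary, with value $s$ or $t$. Denote the value on $\partial O$ by $T_O$. For $0\le\zeta<(t-s)/2$, let $g_\zeta(y):=\max\{s+\zeta,\min\{y,t-\zeta\}\}$ and define

$$
\phi_\omega^\zeta:=g_\zeta(T)-g_\zeta(T_O)\quad\text{on }\overline\omega .
$$

We extend $\phi^\zeta_\omega$ to each component of $\mathbb R^2\setminus\omega$ by its boundary value, and put $\phi_\omega:=\phi_\omega^0$. For $\zeta>0$, the function $\phi_\omega^\zeta$ is constant near every point outside $\omega$. Including the limit $\zeta\to0$, we conclude that $\phi_\omega^\zeta\in H_0^1(\Omega)\cap C(\overline\Omega)$ and

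$$
\nabla\phi_\omega^\zeta=\mathbf 1_\omega\nabla g_\zeta(T),\qquad \nabla\phi_\omega=\mathbf 1_\omega\nabla T .
$$

**Definition 2.1.** The set $\mathcal A$ consists of all $T\in H_0^1(\Omega)\cap C(\overline\Omega)$ such that

$$
\kappa\int_\omega|\nabla T|^2\,dx\le(f,\phi_\omega)\qquad\text{for every band $\omega$ of $T$.}\tag{2.3}
$$

To interpret (2.3), let $\Gamma$ be a closed isotherm near which $T$ is smooth and $\nabla T\ne0$. Shrinking a band to $\Gamma$ gives

$$
\kappa\int_\Gamma|\nabla T|\,ds\le\pm\int_{\operatorname{int}\Gamma}f\,dx,
$$

with the plus sign when the inner side is the hotter one.

The functions $\phi_\omega$ of disjoint bands are orthogonal in $H_0^1(\Omega)$. Thus (2.3) implies

$$
\kappa\|\phi\|_1^2\le(f,\phi)\qquad\text{whenever $\phi=\sum\phi_\omega$ is a sum over disjoint bands.}\tag{2.4}
$$

The continuity argument in the next proof is a standard planar one; compare [7, 19].

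**Lemma 2.2.** *The set $\mathcal A$ contains $\mathcal R(\infty)$ and is compact in $C(\overline\Omega)$. Every $T\in\mathcal A$ satisfies $\|T\|_1\le C_\Omega$.*

*Proof.* A state $T=S(\boldsymbol v)$ is continuous by (2.1), and $c(\boldsymbol v;T,\phi_\omega)=0$ by (2.2). So it satisfies (2.3) with equality.

Let $T\in\mathcal A$. Taking $\phi=T$ in (2.4) gives $\|T\|_1\le C_\Omega$. Let $D$ be a disc and $k\ge\max_{\partial D}T$. Since $\nabla T=0$ almost everywhere on each level set, $w_k:=(T-k)_+\mathbf 1_D$ is a sum as in (2.4). Put $\mu_k:=|\{w_k>0\}|$. For compactly supported $w\in H^1(\mathbb R^2)$ we have

$$
\|w\|_0\le C\|\nabla w\|_{L^1}\le C|\{w\ne0\}|^{1/2}\|\nabla w\|_0. \tag{2.5}
$$

Together with (2.4), this gives $\|w_k\|_0\le C\mu_k$. Hence $\mu_l\le C(l-k)^{-2}\mu_k^2$ for $l>k$, and Stampacchia's lemma [14, Chapter II, Lemma B.1] yields

$$
\max_{\overline D}T\le\max_{\partial D}T+C|D|^{1/2}.
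$$

The same holds for $-T$. For every $x$ and $\rho<1/2$, integration in polar coordinates provides a circle about $x$, with radius in $(\rho,\sqrt\rho)$, on which $T$ oscillates by at most $C|\log\rho|^{-1/2}$. Thus $\mathcal A$ is equicontinuous.

It remains to prove closedness. Let $T_n\in\mathcal A$ converge uniformly to $T$, and hence weakly in $H^1_0(\Omega)$. Let $\omega$ be a band of $T$ and let $\zeta>0$ be small. When $\|T_n-T\|_{L^\infty}<\zeta$, the set $\omega\cap\{s+\zeta<T_n<t-\zeta\}$ is a union of bands of $T_n$. The corresponding sum has gradient $\mathbf 1_\omega\nabla g_\zeta(T_n)$, so it converges weakly to $\phi_\omega^\zeta$. By (2.4) and lower semicontinuity, $\|\phi_\omega^\zeta\|_1^2\le(f,\phi^\zeta_\omega)$. Now let $\zeta\to0$. ∎

### 2.2. Some auxiliary results

A *ring* is a bounded domain $B$ whose complement has exactly two components: the exterior, and a hole $H$ with more than one point. Its *potential* $U$ is the continuous function that is harmonic in $B$, equals $1$ on $H$, and vanishes on the exterior. It minimizes the Dirichlet integral among continuous $H^1$ functions with these values outside $B$. We set $\operatorname{cap}B:=\|\nabla U\|_0^2$. We shall use the estimates

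$$
\operatorname{cap}B\ge\frac{4(\operatorname{diam}H)^2}{|B|}, \tag{2.6}
$$

$$
\Big(\operatorname*{osc}_{D(x,\rho)}U\Big)^2\le C\int_{D(x,2\rho)}|\nabla U|^2\,dy\qquad\text{if }4\rho<\operatorname{diam}H. \tag{2.7}
$$

For (2.6), note that $U$ has variation at least $2$ on every line meeting $H$, so that $\|\nabla U\|_{L^1}\ge2\operatorname{diam}H$. For (2.7), consider a disc of diameter less than $\operatorname{diam}H$. If it meets the hole or the exterior, then so does its boundary. Hence the extreme values of $U$ on the disc are attained on its boundary, and we average over the circles with radii in $(\rho,2\rho)$.

**Lemma 2.3 (Decomposition into rings).** *Let $T\in H_0^1(\Omega)\cap C(\overline\Omega)$ satisfy $\|T\|_1\le C_\Omega$. Let $0<\varepsilon<1$ and $\tau:=\varepsilon^3$. There are bands $\omega_1,\dots,\omega_n$ of height $\tau$, signs $\sigma_i=\pm1$, and disjoint rings $B_i\supset\omega_i$ in $\Omega$ with holes $H_i$, with the following properties. The function $\sigma_i\phi_{\omega_i}/\tau$ has values in $[0,1]$, equals $1$ on $H_i$, and vanishes on the exterior of $B_i$. Moreover,*

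$$
|B_i|\le\varepsilon^2<|H_i|,\qquad n\le\sum_i\operatorname{cap}B_i\le C\varepsilon^{-6},\qquad\Big\|T-\tau\sum_i\sigma_i\mathbf 1_{H_i}\Big\|_0\le C\varepsilon .
$$

*Proof.* The bands with levels $j\tau$ and $(j+1)\tau$, $j\in\mathbb Z$, are disjoint, and $T=\sum\phi_\omega$ in $H_0^1(\Omega)$. At the price of an error $\varepsilon$, we keep finitely many of them. Let $\widehat\omega$ be the union of $\omega$ and its holes. For two different bands, either the sets $\widehat\omega$ are disjoint, or one of them lies in a hole of the other band.

Group the bands with $|\widehat\omega|\le\varepsilon^2$ according to the maximal such set $\widehat\omega$ that contains them. The sum over a group vanishes outside this set, and the maximal sets are disjoint. By (2.5), all these bands together contribute at most $C\varepsilon$ in $L^2$.

For the remaining bands, call a hole *large* if its area exceeds $\varepsilon^2$. Let $B(\omega)$ be $\widehat\omega$ with the large holes removed. The sets $B(\omega)$ are disjoint, because a hole containing a remaining band is large. Since $|\phi_\omega|\le\tau$, replacing each $\phi_\omega$ by zero on $B(\omega)$ changes the sum by at most $\tau$ at every point.

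At most $|\Omega|\varepsilon^{-2}$ bands have $|B(\omega)|>\varepsilon^2$. At most $|\Omega|\varepsilon^{-2}$ bands have two or more large holes. Indeed, inclusion arranges the bands and their large holes in a forest, and the number of branchings is at most the number of minimal large holes, which are disjoint. Removing both kinds of bands costs $C\tau\varepsilon^{-2}=C\varepsilon$.

Every nonzero term that is left equals $\sigma_i\tau\mathbf 1_{H_i}$, where $H_i$ is the only large hole of a band $\omega_i$. Put $B_i:=B(\omega_i)$. Then $1\le\operatorname{cap}B_i\le\tau^{-2}\int_{\omega_i}|\nabla T|^2$ by (2.6) and the minimizing property. Summation completes the proof. ∎

The next lemma is a localized form of a classical device of Grötzsch and Teichmüller: stretching along the gradient lowers the Dirichlet integral.

**Lemma 2.4 (Stretching).** *There are absolute constants $\vartheta\in(0,1)$ and $C_1$ with the following property. For every compactly supported $u\in H^1(\mathbb R^2)$ and every bounded Borel set $E$, there is a quasiconformal homeomorphism $\Phi$ of $\mathbb R^2$ such that*

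$$
\|\Phi-\mathrm{id}\|_{L^\infty}\le C_1|E|^{1/2},\qquad|\Phi(E)|\le C_1|E|,
$$

*and, for every Borel set $Y$,*

$$
\int_{\Phi(Y)}|\nabla(u\circ\Phi^{-1})|^2=\int_{Y\setminus E}|\nabla u|^2+\vartheta\int_{Y\cap E}|\nabla u|^2 .
$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal B$ be the Beurling transform, and fix $k\in(0,1)$ with $k\|\mathcal B\|_{L^4\to L^4}\le1/2$. Write $\nabla u=|\nabla u|e^{\mathrm i\alpha}$. Set $\mu:=ke^{2\mathrm i\alpha}$ on $E\cap\{\nabla u\neq0\}$ and $\mu:=0$ elsewhere. By the measurable Riemann mapping theorem [1, Chapter 5], the map

$$
\Phi(z):=z+\frac1\pi\int\frac{\varrho(y)}{z-y}\,dy,\qquad\varrho:=(I-\mu\mathcal B)^{-1}\mu,
$$

is a quasiconformal homeomorphism with $\Phi_{\bar z}=\mu\Phi_z$ and $\Phi_z=1+\mathcal B\varrho$.

The function $\varrho$ vanishes outside $E$, and $\|\varrho\|_{L^4}\le2|E|^{1/4}$. Since $\int_E|z-y|^{-4/3}dy\le C|E|^{1/3}$, Hölder's inequality gives the first estimate. The second follows from $|\Phi(E)|\le\int_E|\Phi_z|^2$.

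Where $\mu=0$, the differential of $\Phi$ is conformal. Elsewhere, it stretches the direction of $\nabla u$ by $|\Phi_z|(1+k)$ and the orthogonal direction by $|\Phi_z|(1-k)$, and it keeps these directions orthogonal. The chain rule and the change of variables formula for quasiconformal maps give the identity with $\vartheta=(1-k)/(1+k)$. ∎

We also need a quantitative form of the enhancement of diffusion by shear flows, a classical effect [10, 20].

**Lemma 2.5 (From conductivities to flows).** *There is an absolute constant $N_0$ with the following property. Let $b\in C^\infty(\mathbb R^2)$ satisfy $\|b\|_{W^{2,\infty}}\le K$, where $K\ge2$. Let $a:=1+b^2/2$, and let $u\in H^1_0(\Omega)$ solve $-\nabla\cdot(a\nabla u)=f$. Then some $\boldsymbol v\in\boldsymbol Z_c$ satisfies*

$$
\|\nabla \boldsymbol v\|_{L^\infty}\le CK^{N_0},\qquad\|S(\boldsymbol v)-u\|_0\le C/K .
$$

*Proof.* We write $K^*$ for any bound $CK^N$ with an absolute exponent $N$. Convexity gives $\|u\|_{H^2}\le K^*$, and hence $\|\nabla u\|_{L^4}\le K^*$. Cutting off $b$ in a boundary layer of width $\rho$ changes $u$ by at most $K^*\rho^{1/4}$ in $H_0^1(\Omega)$. We may therefore assume that $b$ is supported in $\Omega$, at distance at least $1/K^*$ from $\partial\Omega$, with $\|b\|_{W^{2,\infty}}\le K^*$.

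Let $A$ be a smooth matrix field whose symmetric part is at least $I$, and let $\beta$ be a smooth function supported in $\operatorname{supp}b$. Assume that both are bounded by $K^*$ in $W^{1,\infty}$. Put $\mathsf J\xi:=(\xi_2,-\xi_1)$ and

$$
A_\infty:=A+\frac{\beta^2}{2A_{22}}e_1\otimes e_1,\qquad A_\nu:=A+\beta\cos(\nu x_2)\mathsf J .
$$

Let $w\in H^1_0(\Omega)$ solve $-\nabla\cdot(A_\infty\nabla w)=f$. The interior difference-quotient estimate bounds $w$ by $K^*$ in $H^2$ near $\operatorname{supp}b$. Set $y:=\beta\,\partial_1w/A_{22}$ and $w_\nu:=w+\nu^{-1}y\sin(\nu x_2)$. A direct calculation gives

$$
A_\nu\nabla w_\nu=A_\infty\nabla w+\Big[(A_{12}y+\beta\partial_2w)\cos(\nu x_2)+\tfrac12\beta y\cos(2\nu x_2)\Big]e_1+O_{L^2}(K^*/\nu).
$$

For $g\in H^1_0(\Omega)$, the field $g\cos(\nu x_2)e_1$ differs from the divergence-free field $\nu^{-1}\mathsf J\nabla(g\sin(\nu x_2))$ by at most $\|g\|_1/\nu$ in $L^2$. Thus $w_\nu$ solves the equation with coefficient $A_\nu$ up to a residual $K^*/\nu$ in $H^{-1}(\Omega)$. By coercivity, for a suitable $\nu\le K^*$ the solutions for $A_\nu$ and $A_\infty$ differ by at most $1/K$ in $L^2$.

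Apply this first with $A=\operatorname{diag}(1,a)$ and $\beta=\sqrt a\,b$, so that $A_\infty=aI$. This replaces $aI$ by $\operatorname{diag}(1,a)+\psi_1\mathsf J$, where $\psi_1=\sqrt a\,b\cos(\nu_1x_2)$. Apply it again with the coordinates exchanged, $A=I+\psi_1\mathsf J$, and $\beta=b$. The resulting coefficient is $I+\psi\mathsf J$, where $\psi=\psi_1+b\cos(\nu_2x_1)$. Finally,

$$
-\nabla\cdot((I+\psi\mathsf J)\nabla T)=-\Delta T+\boldsymbol v\cdot\nabla T\qquad\text{with }\boldsymbol v:=-\nabla^\perp\psi. \qquad∎
$$

### 2.3. The attainable set

The following construction tolerates a small defect in (2.3). This will allow us to apply it to discrete states.

**Proposition 2.6.** *There are an absolute constant $N\ge7$ and $\varepsilon_0=\varepsilon_0(\Omega)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0\le\zeta\le\varepsilon^N$. Let $T\in H_0^1(\Omega)\cap C(\overline\Omega)$ satisfy $\|T\|_1\le C_\Omega$. Suppose that there is a Borel set $E\subset\overline\Omega$ with $|E|\le\zeta$ such that*

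$$
\int_{\Omega\setminus E}|\nabla\phi_\omega^\zeta|^2\le(f,\phi_\omega)+\zeta\qquad\text{for every band $\omega$ of height greater than }2\zeta. \tag{2.8}
$$

*Then some $\boldsymbol v\in\boldsymbol Z_c$ satisfies $\|\nabla \boldsymbol v\|_{L^\infty}\le\varepsilon^{-N}$ and $\|S(\boldsymbol v)-T\|_0\le C\varepsilon$.*

*Proof.* Take the bands and rings of Lemma 2.3. Write $\phi_i:=\phi_{\omega_i}$, and let $U_i$ be the potential of $B_i$.

*Step 1: Deformation of the rings.* We move the rings in three stages.

First, apply Lemma 2.4 to $\sum_i\phi_i^\zeta$ and $E$, and repeat with the transported function and set. Stop after $j$ steps, where $j$ is minimal with $\vartheta^j\le\varepsilon^7$. Since $j$ is at most an absolute multiple of $|\log\varepsilon|$, the total displacement is at most $\varepsilon^{-N'}\zeta^{1/2}$ with $N'$ absolute. This is at most $\varepsilon^4$ if $N$ is large enough. The transported functions $\sigma_i\phi_i^\zeta/(\tau-2\zeta)$ are competitors for the capacities $c_i$ of the new rings. By (2.8),

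$$
(1-\varepsilon)\tau^2c_i\le(f,\phi_i)+C\varepsilon^7,\qquad\sum_ic_i\le C\varepsilon^{-6}. \tag{2.9}
$$

Second, put $M:=\varepsilon^{-13}$. Let $u$ be the sum of the potentials of the current rings, and set

$$
E':=\{|\nabla u|>M\},\qquad e:=\int_{E'}|\nabla u|^2 .
$$

If $e>\varepsilon^5$, apply Lemma 2.4 to $u$ and $E'$, recompute the potentials, and repeat. In such a step no capacity increases, and their sum decreases by at least $(1-\vartheta)e$. The displacement in the step is at most

$$
C_1e^{1/2}/M\le C_1e\,\varepsilon^{-5/2}/M .
$$

Hence the process stops, and its total displacement is at most $C\varepsilon^{-6}\varepsilon^{-5/2}/M\le\varepsilon^4$.

Third, contract the plane towards a fixed point of $\Omega$ by a factor $1-C\varepsilon^4$. By convexity, this returns all rings and holes to $\Omega$. It does not change the capacities.

Let $\Phi$ be the composition of all these maps, and let $W_i$ be the potential of $B_i':=\Phi(B_i)$. Then $|\Phi^{-1}(x)-x|\le C\varepsilon^4$ on $\Omega$, and (2.9) holds with $c_i=\operatorname{cap}B_i'$. Since $\operatorname{diam}H_i\ge2\varepsilon/\sqrt\pi$, the new holes have diameter at least $\varepsilon$. With $r:=\varepsilon^{16}$, the stopping rule and (2.7) give

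$$
\operatorname*{osc}_{D(x,7r)}W_i\le C(\varepsilon^5+M^2r^2)^{1/2}<\varepsilon^2\qquad\text{for all }x\text{ and }i. \tag{2.10}
$$

*Step 2: Heat balance of the new rings.* Put $\delta_i:=\|U_i\circ\Phi^{-1}-U_i\|_0$. Integrating (2.7) over $x$ with $\rho=C\varepsilon^4$, we obtain

$$
\sum_i\delta_i^2\le C\varepsilon^8\sum_i\operatorname{cap}B_i\le C\varepsilon^2 .
$$

We also have

$$
|\mathbf 1_{H_i}-U_i|\le\mathbf 1_{B_i},\qquad|\sigma_i\phi_i/\tau-U_i|\le\mathbf 1_{B_i},\qquad|U_i\circ\Phi^{-1}-W_i|\le\mathbf 1_{B_i'} .
$$

The rings in each family are disjoint, and $\tau\sqrt n\le C$. Thus Lemma 2.3 implies

$$
\Big\|T-\tau\sum_i\sigma_iW_i\Big\|_0\le C\varepsilon . \tag{2.11}
$$

Discard the rings with $|B'_i|>\varepsilon^2$. There are at most $|\Omega|\varepsilon^{-2}$ of them, so (2.11) persists. The others satisfy $c_i\ge1$ by (2.6).

Set $p_i:=\sigma_i(f,W_i)$. Dividing the first inequality in (2.9) by $\tau$ gives

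$$
(1-\varepsilon)\tau c_i\le p_i+e_i,\qquad e_i:=\int_{B_i}|f|+\int_{B_i'}|f|+\delta_i+C\varepsilon^4 .
$$

The Cauchy–Schwarz inequality and $n\le C\varepsilon^{-6}$ show that $\sum e_i^2\le C\varepsilon^2$. Define

$$
k_i:=\max\Big\{1,\frac{p_i}{\tau c_i}\Big\}\le C\varepsilon^{-3},\qquad t_i:=\frac{p_i}{k_ic_i},\qquad u^*:=\sum_i\sigma_it_iW_i .
$$

Then $t_i=\min\{\tau,p_i/c_i\}$, so $0\le\tau-t_i\le\varepsilon\tau+e_i/c_i$. Therefore $\sum(\tau-t_i)^2c_i\le C\varepsilon^2$. Since the $W_i$ are orthogonal in $H^1_0(\Omega)$, (2.11) yields

$$
\|T-u^*\|_0\le C\varepsilon. \tag{2.12}
$$

Moreover, $\sum k_ic_it_i^2=(f,u^*)\le C$.

*Step 3: A smooth conductivity.* Let $F:=\mathbb R^2\setminus\bigcup B_i'$. Put $a_0:=k_i$ on $B_i'$ and $a_0:=1$ on $F$. By (2.10), the set $K_i:=\{\varepsilon^2\le W_i\le1-\varepsilon^2\}$ has distance at least $7r$ from $F$. Choose smooth cutoffs $0\le\chi_i\le1$ that equal $1$ on $K_i$, are supported within distance $r$ of $K_i$, and satisfy $\|\chi_i\|_{W^{2,\infty}}\le Cr^{-2}$. With $\Lambda:=\varepsilon^{-106}$, set

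$$
b:=\Big(1-\sum_i\chi_i\Big)\sqrt{2\Lambda-2}+\sum_i\chi_i\sqrt{2k_i-2},\qquad a:=1+b^2/2 .
$$

Then $a\ge a_0$ everywhere, $a=k_i$ on $K_i$, and $a=\Lambda$ within distance $5r$ of $F$. Let $u$ minimize

$$
I_a(w):=\frac12\int_\Omega a|\nabla w|^2-(f,w)
$$

over $H_0^1(\Omega)$. We compare $u$ with $u^*$ through two energy bounds.

For the upper bound, truncate $W_i$ at the levels $\varepsilon^2$ and $1-\varepsilon^2$, and rescale it affinely to the range $[0,1]$. The result $\widetilde W_i$ has gradient supported in $K_i$, has energy at most $(1+C\varepsilon^2)c_i$, and satisfies $|\widetilde W_i-W_i|\le\varepsilon^2\mathbf 1_{B_i'}$. Hence $\widetilde u:=\sum\sigma_it_i\widetilde W_i$ satisfies

$$
\|\widetilde u-u^*\|_0\le C\varepsilon^2,\qquad I_a(\widetilde u)\le I_{a_0}(u^*)+C\varepsilon^2. \tag{2.13}
$$

For the lower bound, take a square grid of spacing $r$. Let $Q$ be the union of the closed squares at distance at most $r$ from $F$. We have $a=\Lambda$ on the $3\times3$ block around each such square, and $\int a|\nabla u|^2\le C$. By Poincaré's inequality, the means of $u$ on touching squares of $Q$ differ by at most $C\Lambda^{-1/2}$.

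Only $O(r^{-2})$ squares meet $\Omega$. Following chains of touching squares, we obtain a function $\bar u$ that is constant on each component of $Q$, vanishes on the unbounded one, and satisfies $\|u-\bar u\|_{L^2(Q)}\le Cr^{-2}\Lambda^{-1/2}$. Let $\chi$ be a cutoff equal to $1$ within distance $r/2$ of $F$ and to $0$ beyond distance $r$, with $|\nabla\chi|\le2/r$. Then $w:=u-\chi(u-\bar u)\in H^1_0(\Omega)$ is locally constant near $F$, and

$$
\|w-u\|_1\le Cr^{-3}\Lambda^{-1/2}=C\varepsilon^5 .
$$

Since $a_0\le C\varepsilon^{-3}$, it follows that $I_a(u)\ge I_{a_0}(u)\ge I_{a_0}(w)-C\varepsilon^2$.

Both boundary components of $B_i'$ are connected subsets of $F$. Hence $w=\sum_i(s_iW_i+z_i)$ with $s_i\in\mathbb R$ and $z_i\in H_0^1(B_i')$. As $W_i$ is harmonic in $B'_i$,

$$
I_{a_0}(w)=\sum_i\Big[\tfrac12k_ic_is_i^2-s_i(f,W_i)\Big]+\sum_i\Big[\tfrac12k_i\|z_i\|_1^2-(f,z_i)\Big].
$$

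The first sum is smallest for $s_i=\sigma_it_i$, where it equals $I_{a_0}(u^*)$. By (2.5), the second is at least $-C\sum_i|B_i'|\,\|f\|_{L^2(B_i')}^2\ge-C\varepsilon^2$. Together with (2.13), this gives

$$
\tfrac12\|\widetilde u-u\|_1^2\le I_a(\widetilde u)-I_a(u)\le C\varepsilon^2 .
$$

By (2.12) and (2.13), we conclude that $\|T-u\|_0\le C\varepsilon$.

*Step 4: The flow.* We have $\|b\|_{W^{2,\infty}}\le C\Lambda^{1/2}r^{-2}\le\varepsilon^{-86}$. Apply Lemma 2.5 with $K=\varepsilon^{-86}$, and take $N>86N_0$. ∎

**Theorem 2.7 (Attainable temperatures and their cost).** *Let $\Omega\subset\mathbb R^2$ be a bounded convex domain, let $\kappa>0$, and let $f\in L^2(\Omega)$. The closure of $\{S(\boldsymbol v):\boldsymbol v\in\boldsymbol Z\}$, in $L^2(\Omega)$ or in $C(\overline\Omega)$, equals $\mathcal A$. Moreover, there are an absolute constant $\theta_0>0$ and $C=C(\Omega)$ such that*

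$$
\sup_{T\in\mathcal A}\ \inf_{\boldsymbol v\in\boldsymbol Z_c,\ \|\boldsymbol v\|_1\le P}\|S(\boldsymbol v)-T\|_0\le C\,\frac{\|f\|_0}{\kappa}\Big(1+\frac P\kappa\Big)^{-\theta_0}\qquad\forall P\ge0. \tag{2.14}
$$

*Proof.* Every $T\in\mathcal A$ satisfies (2.8) with $\zeta=0$ and $E=\emptyset$. Proposition 2.6 gives (2.14) with $\theta_0=1/N$ for large $P$. For bounded $P$, take $\boldsymbol v=\boldsymbol 0$. Lemma 2.2 supplies the opposite inclusion and shows that the two topologies agree on $\mathcal A$. ∎

*Remark 2.8.* For $f\ne0$, no rate faster than $P^{-1}$ is possible. Indeed, $0\in\mathcal A$, whereas a fixed $\phi\in C_c^\infty(\Omega)$ with $(f,\phi)=1$ gives

$$
1=-(S(\boldsymbol v),\kappa\Delta\phi+\boldsymbol v\cdot\nabla\phi)\le C_\phi(\kappa+\|\boldsymbol v\|_1)\|S(\boldsymbol v)\|_0 .
$$

## 3. Finite element discretization and error analysis

Now let $\Omega$ be a convex polygon, and let $\mathcal T_h$ be a conforming, shape-regular triangulation with mesh size $h$. Let $\lambda_i$ be the hat functions of all vertices $x_i$, including those on the boundary. We denote the continuous $P_1$ space with zero boundary values by $X_h$ and nodal interpolation by $I_h$. A subscript $i$ on a function now denotes its value at $x_i$. We assume the Delaunay condition

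$$
s_{ij}:=-(\nabla\lambda_i,\nabla\lambda_j)\ge0\qquad\text{for every interior edge }[x_i,x_j]. \tag{3.1}
$$

The controls are discretized as in [16, 22]. The space $\boldsymbol Z_h$ consists of the pointwise divergence-free fields $\boldsymbol v_h=\boldsymbol v_h^1+\boldsymbol v_h^R$, where $\boldsymbol v_h^1\in X_h^2$ and $\boldsymbol v_h^R$ is a lowest-order Raviart–Thomas field with zero normal trace. Its norm is

$$
\|\boldsymbol v_h\|_{V,h}^2:=\|\boldsymbol v_h^1\|_1^2+a_R(\boldsymbol v_h^R,\boldsymbol v_h^R),
$$

where $a_R$ is an inner product whose quadratic form is uniformly equivalent to $\sum_Kh_K^{-2}\|\cdot\|_{L^2(K)}^2$. The same formula is used when the first component is any field in $[H_0^1(\Omega)]^2$. Constants may now also depend on shape regularity and on this equivalence.

From [22, Lemmas 3.2 and 3.10 and the proof of Lemma 3.17] we recall the estimates

$$
\begin{gathered}
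\|\boldsymbol w\|_{L^4}\le C\|\boldsymbol w\|_{V,h},\qquad h^{-1}\|\boldsymbol v_h^R\|_0+h^{-1/2}\|\boldsymbol v_h^R\|_{L^4}\le C\|\boldsymbol v_h\|_{V,h},\\
\|\boldsymbol v-\Pi_h\boldsymbol v\|_{V,h}\le Ch|\boldsymbol v|_{H^2},
\end{gathered}\tag{3.2}
$$

where $\Pi_h:\boldsymbol Z\cap[H^2(\Omega)]^2\to\boldsymbol Z_h$ is a divergence-preserving interpolant.

### 3.1. The discrete problem

For $\boldsymbol v_h\in\boldsymbol Z_h$, put $C_{ij}:=c(\boldsymbol v_h;\lambda_j,\lambda_i)$. The rows of this matrix sum to zero. It is skew-symmetric because $\boldsymbol v_h$ is exactly divergence-free and has zero normal trace. We use the standard algebraic upwinding term [15]; see also [2, 3]:

$$
d_h(\boldsymbol v_h;\eta,\phi):=\sum_{i<j}|C_{ij}|(\eta_i-\eta_j)(\phi_i-\phi_j).
$$

The discrete state $T_h=S_h(\boldsymbol v_h)\in X_h$ solves

$$
\kappa(\nabla T_h,\nabla\phi_h)+c(\boldsymbol v_h;T_h,\phi_h)+d_h(\boldsymbol v_h;T_h,\phi_h)=(f,\phi_h)\qquad\forall\phi_h\in X_h. \tag{3.3}
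$$

This problem is coercive and has the same scaling as the continuous one. After normalization, $\|T_h\|_1\le C_\Omega$. We define

$$
\mathcal R_h(P):=\{S_h(\boldsymbol v_h):\|\boldsymbol v_h\|_{V,h}\le P\},\qquad m_h(\gamma):=\inf_{\boldsymbol v_h\in\boldsymbol Z_h}\Big\{J(S_h(\boldsymbol v_h))+\frac\gamma2\|\boldsymbol v_h\|_{V,h}^2\Big\}.
$$

**Lemma 3.1 (Discrete isotherm inequalities).** *There is $h_0>0$ such that, for $h\le h_0$ and every $\boldsymbol v_h\in\boldsymbol Z_h$, the state $T_h=S_h(\boldsymbol v_h)$ satisfies (2.8) with $\zeta=h^{1/2}$ and some set $E$ with $|E|\le\zeta$.*

*Proof.* Let $\omega$ be a band of $T_h$, and write $T_i:=T_h(x_i)$. Put

$$
\phi:=\phi_\omega,\qquad\Psi:=(T_h-T_O)\phi-\phi^2/2 .
$$

Both functions are Lipschitz. We have $\phi=T_h-T_O$ in $\omega$, and $\phi$ takes at most two values elsewhere. Along each edge, therefore, $d\phi=\mathbf 1_\omega\,dT_h$ and $d\Psi=\phi\,dT_h$. Since $T_h$ is affine on the edge, this implies

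$$
(T_i-T_j)(\phi_i-\phi_j)\ge(\phi_i-\phi_j)^2,\qquad(T_i-T_j)\phi_i\ge\Psi_i-\Psi_j .
$$

The numbers $q_{ij}:=|C_{ij}|-C_{ij}$ are nonnegative and satisfy $\sum_jq_{ij}=\sum_jq_{ji}$ at every vertex. Consequently,

$$
c(\boldsymbol v_h;T_h,I_h\phi)+d_h(\boldsymbol v_h;T_h,I_h\phi)=\sum_{i,j}q_{ij}(T_i-T_j)\phi_i\ge\sum_{i,j}q_{ij}(\Psi_i-\Psi_j)=0 .
$$

By (3.1), we also have

$$
(\nabla T_h,\nabla I_h\phi)=\sum_{i<j}s_{ij}(T_i-T_j)(\phi_i-\phi_j)\ge\|I_h\phi\|_1^2 .
$$

On each triangle, $|I_h\phi-\phi|\le h|\nabla T_h|$. Testing (3.3) with $I_h\phi$ thus gives

$$
\|I_h\phi\|_1^2\le(f,\phi)+Ch .
$$

Let $E$ be the union of the triangles on which $T_h$ oscillates by more than $\zeta$. There $|\nabla T_h|\ge\zeta/h$, so $|E|\le Ch^2/\zeta^2=Ch$. Any other triangle that meets $\omega\cap\{s+\zeta<T_h<t-\zeta\}$ lies in $\omega$, and on it $\nabla I_h\phi=\nabla T_h$. Hence $\int_{\Omega\setminus E}|\nabla\phi_\omega^\zeta|^2\le\|I_h\phi\|_1^2$. Finally, $Ch\le\zeta$ for small $h$. ∎

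### 3.2. Uniform error estimates

Let $d_H$ denote the Hausdorff distance in $L^2(\Omega)$. We first treat the budgets that the mesh resolves.

**Lemma 3.2.** *If $h\le1$ and $0\le P\le h^{-1/8}$, then $d_H(\mathcal R_h(P),\mathcal R(P))\le Ch^{1/8}$.*

*Proof.* Let $\boldsymbol v\in\boldsymbol Z$ and $\boldsymbol v_h\in\boldsymbol Z_h$ have norms at most $P$. Put $T:=S(\boldsymbol v)$ and $e:=S_h(\boldsymbol v_h)-I_hT$. Subtracting the state equations gives

$$
\begin{aligned}
\|e\|_1^2+d_h(\boldsymbol v_h;e,e)={}&(\nabla(T-I_hT),\nabla e)+c(\boldsymbol v-\boldsymbol v_h;T,e)\\
&+c(\boldsymbol v_h;T-I_hT,e)-d_h(\boldsymbol v_h;I_hT,e).
\end{aligned}
$$

By shape regularity,

$$
|d_h(\boldsymbol v_h;I_hT,e)|\le Ch\int_\Omega|\boldsymbol v_h||\nabla I_hT||\nabla e|\le ChP\|T\|_{H^2}\|e\|_1 .
$$

Using (2.1) and (3.2), we obtain

$$
\|S(\boldsymbol v)-S_h(\boldsymbol v_h)\|_1\le C\big(h(1+P)^3+\|\boldsymbol v-\boldsymbol v_h\|_{L^4}\big).
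$$

It therefore suffices to match every control in either ball with a control in the other at $L^4$ distance $Ch^{1/4}P$.

Fix $x_0\in\Omega$ and put $\rho:=h^{1/2}$. Let $G\boldsymbol v$ be the mollification of $\boldsymbol v(x_0+(1+\rho)(x-x_0))$ at a scale equal to a small fixed multiple of $\rho$. By convexity, $G$ maps both $\boldsymbol Z$ and $\boldsymbol Z_h$ into $\boldsymbol Z_c$. For $\boldsymbol v\in[H_0^1(\Omega)]^2$,

$$
\|G\boldsymbol v\|_1\le\|\boldsymbol v\|_1,\qquad|G\boldsymbol v|_{H^2}\le C\rho^{-1}\|\boldsymbol v\|_1,\qquad\|G\boldsymbol v-\boldsymbol v\|_{L^4}\le C\rho^{1/2}\|\boldsymbol v\|_1 .
$$

Given $\boldsymbol v$, take $\boldsymbol v_h:=\Pi_hG\boldsymbol v$. Given $\boldsymbol v_h$, take $\boldsymbol v:=G\boldsymbol v_h$, and note that $\|G\boldsymbol v_h^R\|_1\le C\rho^{-1}\|\boldsymbol v_h^R\|_0\le C\rho P$. In both cases, (3.2) shows that the new control has norm at most $(1+C\rho)P$ and that $\|\boldsymbol v-\boldsymbol v_h\|_{L^4}\le Ch^{1/4}P$. Dividing the new control by $1+C\rho$ completes the proof. ∎

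**Theorem 3.3 (Error estimate uniform in the Péclet number).** *Let $\Omega$ be a convex polygon, and let the shape-regular mesh satisfy (3.1). There is an absolute constant $\theta>0$ such that the scheme (3.3) satisfies*

$$
\sup_{0\le P\le\infty}d_H\big(\mathcal R_h(P),\mathcal R(P)\big)\le C\,\frac{\|f\|_0}{\kappa}\,h^\theta
$$

*for all $\kappa>0$ and $f\in L^2(\Omega)$. The constant $C$ depends only on $\Omega$, the shape regularity, and the equivalence constants of $a_R$.*

*Proof.* All states are uniformly bounded, so we may assume that $h$ is small. Put $P_h:=h^{-1/8}$, $\theta:=1/(9N)$, and $\varepsilon:=h^\theta$, with $N$ from Proposition 2.6. Lemma 3.2 covers the case $P\le P_h$.

Let $P>P_h$. We have $h^{1/2}\le\varepsilon^N$ and $|\Omega|^{1/2}\varepsilon^{-N}\le P_h$. By Lemmas 2.2 and 3.1, Proposition 2.6 applies to every exact state and to every discrete state. Each of them therefore lies within $C\varepsilon$ of $\mathcal R(P_h)$.

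Since $\mathcal R(P_h)\subset\mathcal R(P)$, every element of $\mathcal R_h(P)$ is within $C\varepsilon$ of $\mathcal R(P)$. By Lemma 3.2, every element of $\mathcal R(P)$ is within $C\varepsilon+Ch^{1/8}$ of $\mathcal R_h(P_h)\subset\mathcal R_h(P)$. ∎

**Corollary 3.4 (Optimal values).** *Under the assumptions of Theorem 3.3, let $J$ have Lipschitz constant $L$ on the ball $\{\|T\|_0\le C_\Omega^2\kappa^{-1}\|f\|_0\}$. Then*

$$
\sup_{\gamma\ge0}|m_h(\gamma)-m(\gamma)|\le CL\,\frac{\|f\|_0}{\kappa}\,h^\theta .
$$

*Proof.* All states lie in this ball. Given a control for either problem, apply Theorem 3.3 with $P$ equal to its norm. This yields a control for the other problem whose regularization term is no larger, and whose value of $J$ differs by at most $CL\kappa^{-1}\|f\|_0h^\theta$. Take infima. ∎

## 4. Examples

Both examples are analytical. We take $\kappa=1$.

### Example 4.1

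Let $\Omega=(0,1)^2$. Divide it into $n^2$ equal squares, where $n\ge3$, and cut each square along both diagonals. This criss-cross mesh satisfies (3.1). Let $S_h^G$ and $m_h^G$ be the state map and the optimal value obtained by omitting $d_h$ from (3.3). Thus $S_h^G$ is the discrete state map of [22]. Of the whole family (2.3), it retains only the global energy balance.

**Proposition 4.1.** *On these meshes, the closure of $S_h^G(\boldsymbol Z_h)$ is the sphere*

$$
\Sigma_h:=\{T_h\in X_h:\|T_h\|_1^2=(f,T_h)\}.
$$

*If $f,g\in L^2(\Omega)$ are nonnegative and linearly independent, and $J(T)=(g,T)$, then*

$$
\lim_{h\to0}\lim_{\gamma\to0}m_h^G(\gamma)<0=\lim_{\gamma\to0}m(\gamma).
$$

*Proof.* Skew-symmetry gives $S_h^G(\boldsymbol Z_h)\subset\Sigma_h$. Call $T_h\in X_h$ *generic* if its interior nodal values are distinct and nonzero. Let $T_h$ be generic, and suppose that $\phi_h\in X_h$ satisfies $c(\boldsymbol v_h;T_h,\phi_h)=0$ for all $\boldsymbol v_h\in\boldsymbol Z_h$. We claim that $\phi_h$ is a multiple of $T_h$.

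For an interior vertex $z$ and an affine function $p$,

$$
\nabla^\perp(\lambda_zp)=2\lambda_z\nabla^\perp p+(p\nabla^\perp\lambda_z-\lambda_z\nabla^\perp p)\in\boldsymbol Z_h,
$$

because the term in parentheses is a Raviart–Thomas field. Let $D_K:=\det(\nabla T_h,\nabla\phi_h)|_K$, and let $x_K$ be the centroid of $K$. For $K\ni z$ we have $\int_K\lambda_zp=\frac13|K|\,p((z+3x_K)/4)$. Since all triangles have the same area, (2.2) gives

$$
\sum_{K\ni z}D_K\,p(x_K)=0\qquad\text{for every affine }p. \tag{4.1}
$$

Let $z$ be the centre of a square, and number its corners and triangles cyclically. By (4.1), $D_{K_i}=(-1)^iD$ for some number $D$. Let $t_i\ne0$ and $y_i$ be the increments of $T_h$ and $\phi_h$ from $z$ to the $i$th corner. Then

$$
t_iy_{i+1}-t_{i+1}y_i=2|K_i|(-1)^iD .
$$

Dividing by $t_it_{i+1}$ and summing over $i$, we find

$$
D\,(t_1^{-1}-t_3^{-1})(t_2^{-1}-t_4^{-1})=0 .
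$$

Thus $D=0$ unless two opposite corners lie on $\partial\Omega$, which happens only in the four corner squares. At the interior corner of such a square, only two terms of (4.1) can be nonzero. They have coefficients $D$ and $-D$ and distinct centroids, so $D=0$ there too.

Hence $\phi_h=\alpha_KT_h+\beta_K$ on each triangle. Since $T_h$ is nonconstant on each interior edge, the coefficients do not depend on $K$. The boundary condition then proves the claim.

By linear algebra, every functional on $X_h$ that annihilates a generic $T_h$ has the form $c(\boldsymbol v_h;T_h,\cdot)$. If also $T_h\in\Sigma_h$, this applies to $(f,\cdot)-(\nabla T_h,\nabla\cdot)$, so $T_h$ is a discrete state. Generic points are dense in $\Sigma_h$, except in the trivial case $\Sigma_h=\{0\}$. This proves the first assertion.

Let $u,w\in H_0^1(\Omega)$ solve $-\Delta u=f$ and $-\Delta w=g$, and let $u_h,w_h$ be their Ritz projections. The sphere $\Sigma_h$ has centre $u_h/2$ and radius $\|u_h\|_1/2$. Therefore

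$$
\lim_{\gamma\to0}m_h^G(\gamma)=m_h^G(0)=\tfrac12\big[(\nabla u_h,\nabla w_h)-\|u_h\|_1\|w_h\|_1\big].
$$

As $h\to0$, this has a negative limit, because $u$ and $w$ are linearly independent. On the other hand, exact states are nonnegative by the maximum principle, and $0\in\mathcal A$. So $\lim_{\gamma\to0}m(\gamma)=m(0)=0$ by Theorem 2.7. ∎

This does not conflict with [22], which concerns the variance at fixed $\gamma$.

### Example 4.2

In three dimensions a thin pipe has negligible capacity, so it can carry heat between distant regions. This mechanism is familiar from nonlocal homogenization [6, 8, 9]. The next result shows that its cost can be exponential.

**Proposition 4.2.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex domain, and define $\boldsymbol Z$ and $S$ as in Section 2. There are $f,T\in C_c^\infty(\Omega)$ and $c_0>0$ such that $T$ lies in the $L^2$ closure of $S(\boldsymbol Z)$, but*

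$$
\|S(\boldsymbol v)-T\|_0\ge\frac{c_0}{\log(2+\|\boldsymbol v\|_1)}\qquad\forall \boldsymbol v\in\boldsymbol Z .
$$

*Proof.* Choose $u_1,u_2\in C_c^\infty(\Omega)$ whose supports are separated by a slab, with $u_j=1$ on an open ball $D_j$. Choose $g_j\in C_c^\infty(D_j)$ with integral $1$, and $\boldsymbol w\in[C_c^\infty(\Omega)]^3$ with $\nabla\cdot\boldsymbol w=g_1-g_2$. Put

$$
T:=u_1+u_2,\qquad f:=-\Delta T+\boldsymbol w\cdot\nabla T .
$$

A segment joining $D_1$ to $D_2$ has zero capacity. So there are $\chi_k\in C_c^\infty(\Omega)$ that equal $1$ near the segment and tend to zero in $H_0^1(\Omega)$. The function $T_k:=T+\chi_k(1-T)$ equals $1$ on a connected open set containing $D_1\cup D_2$. Choose a smooth field $\boldsymbol z_k$, compactly supported in that set, with $\nabla\cdot\boldsymbol z_k=g_2-g_1$. Then $\boldsymbol w+\boldsymbol z_k\in\boldsymbol Z$ and

$$
-\Delta T_k+(\boldsymbol w+\boldsymbol z_k)\cdot\nabla T_k=-\Delta T_k+\boldsymbol w\cdot\nabla T_k\to f\quad\text{in }H^{-1}(\Omega).
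$$

By coercivity, $S(\boldsymbol w+\boldsymbol z_k)\to T$.

Since $(f,T)=\|T\|_1^2$, every error $e=S(\boldsymbol v)-T$ satisfies

$$
\|e\|_1^2=(f+2\Delta T,e)\le C\|e\|_0 .
$$

Suppose that the lower bound fails. Then there are $\boldsymbol v_k\in\boldsymbol Z$ and $P_k\ge2+\|\boldsymbol v_k\|_1$, with $P_k\to\infty$, whose errors satisfy $\|e_k\|_1^2\log P_k\to0$. Estimate (2.1) also holds in three dimensions, so $\|S(\boldsymbol v_k)\|_{C^{1/2}}\le CP_k^2$.

On some plane in the slab, the tangential Dirichlet integral of $S(\boldsymbol v_k)$ is at most $C\|e_k\|_1^2$. Its averages over discs of radius $P_k^{-6}$ in this plane are therefore bounded by $C(\log P_k)^{1/2}\|e_k\|_1$. By the Hölder bound, $S(\boldsymbol v_k)\to0$ uniformly on these planes.

For large $k$, let $\phi_k$ equal $(S(\boldsymbol v_k)-\frac12)_+$ on the side of the plane containing $D_1$, and zero on the other side. Testing the state equation gives $\|\phi_k\|_1^2=(f,\phi_k)$. Since $\phi_k\to\phi:=(u_1-\frac12)_+$ in $H_0^1(\Omega)$, we obtain

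$$
0=(f,\phi)-\|\phi\|_1^2=(\boldsymbol w\cdot\nabla T,\phi)=-\frac12\int_\Omega(g_1-g_2)\phi^2=-\frac18,
$$

a contradiction. ∎

## Conclusion

On a convex planar domain, the inequalities (2.3) describe exactly which temperatures steady incompressible stirring can approximate from a given source, and the cost of approximation is polynomial. Exact incompressibility and upwinding preserve these inequalities on Delaunay meshes up to a small defect. This yields an algebraic error estimate for the optimal values without resolving the flow. The best exponents remain open, as does the planar problem in which one flow must serve several sources.
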